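\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mprob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\thetastar}{\theta^*}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE A Short Entropy Proof of the W-GAN Error Bound\\[4pt] Under Wasserstein Contamination}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.2in}
\end{center}

\begin{abstract}
Generative adversarial networks (GANs) can be used to estimate a distribution from contaminated data. Liu and Loh proved that a Wasserstein GAN with an $L$-layer discriminator has error $O(2^L\sqrt{p/n}+\epsilon)$, given $n$ samples in $\real^p$ with Wasserstein contamination $\epsilon$. Their argument rests on Dudley's entropy integral, the covering number theorem for VC classes, Talagrand's contraction lemma, and McDiarmid's inequality. We give a short, self-contained proof which invokes none of these results. The main step reveals the labels of a best-fitting halfspace one at a time, and needs only Jensen's inequality, the chain rule for entropy, and orthogonality. We recover the theorem in full, with explicit constants and with $\sqrt{p+L}$ in place of $2^L\sqrt{p}$.
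\end{abstract}

\section{Introduction}
\label{sec:intro}

A robust estimator should remain accurate when the data come from a distribution which is only close to the assumed model. If closeness is measured in Wasserstein distance, every observation may be perturbed. \citet{LiuLoh} treated this setting with a Wasserstein GAN (W-GAN), which selects the model distribution that a class of neural networks finds hardest to distinguish from the data. Their main theorem (Theorem~1 of their paper) bounds the error of this estimator for an arbitrary model, and is the source of their rates for location, covariance, and regression.

The difficulty in that theorem is to obtain the rate $\sqrt{p/n}$ without a logarithmic factor and without assumptions on the sampling distribution. Counting the labelings of the sample by halfspaces and taking a union bound loses a factor of $\sqrt{\log(n/p)}$. The standard remedy has three stages. A packing argument converts the count into covering numbers, chaining converts these into a bound on an expected supremum, and a concentration inequality converts the expectation into a tail bound.

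In this paper, we replace all three stages by one calculation, which leads directly from the count to an exponential moment. It shows that the halfspaces of $\real^p$ behave, up to a constant in the variance, like a class with only $e^{3(p+1)}$ members. Each further layer of the network at most doubles this number, and Markov's inequality finishes the proof.

Section~\ref{sec:background} recalls the model and discusses earlier work. Section~\ref{sec:upper} states the error bound, Section~\ref{sec:maximal} presents the inequality behind it, and Section~\ref{sec:dis} closes with two questions. Complete proofs appear in Appendix~\ref{AppProofs}.

\textbf{Notation:} We write $\|\cdot\|_2$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\conv$ for the convex hull, and $[n]=\{1,\dots,n\}$. The sigmoid is $\sigma(u)=1/(1+e^{-u})$, and the ReLU is $u^+=\max(u,0)$. Logarithms are natural, and $H$ is Shannon entropy. For a vector $y$, we let $y_{\le t}=(y_1,\dots,y_t)$ and $y_{<t}=y_{\le t-1}$.

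\section{Background}
\label{sec:background}

We first fix the estimation problem, and then describe the existing proofs and the ideas we borrow.

\subsection{Contamination model and estimator}

Let $\{P_\theta:\theta\in\Theta\}$ be any family of distributions on $\real^p$. The Wasserstein distance $W(P,P')$ is the infimum of $\E\|X-X'\|_2$ over couplings of $X\sim P$ and $X'\sim P'$. We observe an i.i.d.\ sample $X_1,\dots,X_n$ from a distribution $P$ with $W(P,P_{\thetastar})\le\epsilon$, and denote its empirical distribution by $P_n$. Given a discriminator class $\D$, a W-GAN estimator is any minimizer
\begin{equation}
\label{EqnEst}
\thetahat\in\argmin_{\theta\in\Theta}\rho(P_n,P_\theta),
\qquad\text{where}\qquad
\rho(P,P')=\sup_{f\in\D}\left\{\E_Pf-\E_{P'}f\right\}.
\end{equation}

\subsection{Related work}

The estimator~\eqref{EqnEst} is a minimum distance functional \citep{DonLiu}, so the triangle inequality reduces its analysis to a bound on $\rho(P_n,P)$. Building on \citet{Gao}, \citet{LiuLoh} obtained this bound from McDiarmid's inequality, symmetrization, contraction, the entropy integral, and covering numbers of VC classes \citep{Dud,Hau}. \citet{Zhu} later extended GAN-based estimation to nonparametric families, importing the concentration step from the work of Gao and coauthors.

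For the underlying VC bound, the simplest self-contained treatment we know is that of \citet{CsiMus}, which also covers relative deviations. They first prove a bound with an extra logarithm, deduce a packing lemma from it, and then chain through a sequence of packings. Our argument needs no preliminary bound, packing lemma, or nets.

The closest methods are information-theoretic. \citet{Asadi} combined chaining with mutual information, and \citet{Hafez} used this approach to obtain the optimal rate for VC classes. \citet{Zou} approximates a maximizer by conditional means, conditioning on its representatives in a sequence of covers. A recent preprint on sub-Gaussian comparison \citep{Bayes} chains through posterior means, and points out that orthogonality of their increments makes geometric scales unnecessary. We use the same orthogonality. What we have not seen elsewhere is to condition on the maximizer's own coordinates, in greedy order, so that one sequence of entropies controls both the information used and the error that remains. This is what eliminates covering numbers.

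Several other ingredients are known. Revealing coordinates and charging the cost to the chain rule is familiar from pinning and correlation rounding \citep{Mon,RagTan}, and conditional variances of coordinates also drive the packing proof of \citet{Hau}. The first inequality in~\eqref{EqnTwo} below is a form of Chang's inequality \citep[cf.][]{IMR}, which we prove by the Donsker--Varadhan change of measure. Peeling layers inside an exponential is due to \citet{GRS}, and accounts for our better dependence on depth. The ReLU step is a special case of the contraction principle \citep{LedTal}, which we check directly. Viewing the sigmoid as a distribution function appears in \citet{Zhu}, and the count of halfspace labelings goes back to Schl\"afli \citep[see][]{Cover}.

\section{A general upper bound}
\label{sec:upper}

We use the networks of \citet{LiuLoh}. The first layer consists of the functions
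\[
\D^{(1)}=\left\{x\mapsto\sigma(w^Tx+b):\ \|w\|_2\le B,\ b\in\real\right\}.
\]
For $L\ge2$, the hidden layers, indexed by $1\le l\le L-2$, and the output layer are
\begin{align*}
\D^{(l+1)}&=\Big\{\Big(\sum\nolimits_j w_jf_j\Big)^+:\ \sum\nolimits_j|w_j|\le1,\ f_j\in\D^{(l)}\Big\},\\
\D(B,L)&=\Big\{\sum\nolimits_j w_jf_j:\ \sum\nolimits_j|w_j|\le1,\ f_j\in\D^{(L-1)}\Big\}.
\end{align*}
The sums are finite, and their lengths may be prescribed or left free. We also set $\D(B,1)=\D^{(1)}$.

\begin{theorem}
\label{ThmMain}
Let $W(P,P_{\thetastar})\le\epsilon$, let $X_1,\dots,X_n$ be i.i.d.\ from $P$, and let $\thetahat$ satisfy~\eqref{EqnEst} with $\D=\D(B,L)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{EqnMain}
\sup_{f\in\D}\left|\E_{P_{\thetastar}}f-\E_{P_{\thetahat}}f\right|
\le 9\sqrt{\frac{3p+L+2+\log(1/\delta)}{n}}+\frac B2\epsilon .
\end{equation}
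\end{theorem}

We prove Theorem~\ref{ThmMain} in Appendix~\ref{AppMain}. Since $3p+L+2\le(L+5)p\le\frac32\,4^Lp$, the right-hand side of~\eqref{EqnMain} is at most
\[
2C\left(2^L\sqrt{\frac pn}+\sqrt{\frac{2\log(1/\delta)}{n}}\right)+\frac B2\epsilon,\qquad\text{with } C=6.
\]
This is the bound in Theorem~1 of \citet{LiuLoh}.

\begin{remark}
Take the model to contain all distributions, so that $P_{\thetahat}=P_n$ is a minimizer. Setting $\epsilon=0$ and letting $B\to\infty$ then gives uniform convergence over halfspaces at rate $\sqrt{p/n}$. Thus, any proof of the theorem also establishes the VC bound for halfspaces without a logarithm.
\end{remark}

Sparse networks require only one more union bound, given in Appendix~\ref{AppSparse}:

\begin{corollary}
\label{CorSparse}
Suppose the first-layer weight vectors are also required to have at most $k$ nonzero entries, where $1\le k\le p$. Then Theorem~\ref{ThmMain} holds with $3p$ replaced by $3k+\log\binom pk$.
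\end{corollary}

For $k\le p/2$, this quantity is $O(k\log(p/k))$, as in Theorem~2 of \citet{LiuLoh}.

\section{A general maximal inequality}
\label{sec:maximal}

Let $\mu$ be the uniform distribution on $\{-1,1\}^n$. For $\lambda>0$ and a nonempty bounded set $V\subseteq\real^n$, define
\[
Z_\lambda(V)=\E_{\xi\sim\mu}\,\sup_{v\in V}e^{\lambda\ip{\xi}{v}} .
\]
The next lemma is the core of the paper.

\begin{lemma}
\label{LemMax}
Let $d\ge1$ and let $F\subseteq\{0,1\}^n$ be nonempty. Suppose that for every $t\le n$, the projection of $F$ onto any $t$ coordinates has at most $e^d(1+t/d)^d$ elements. Then for all $\lambda>0$,
\[
Z_\lambda(F)\le\exp\left(3d+\tfrac54\lambda^2n\right).
\]
\end{lemma}

The proof is in Appendix~\ref{AppMax}, and its idea is as follows. We reveal the bits of the maximizer of $\ip{\xi}{y}$, always choosing the least predictable bit next. If the bits revealed so far have little entropy, they say little about $\xi$. If the next bit has little entropy, the whole maximizer is almost known. Revealing all $n$ bits could cost entropy of order $d\log(n/d)$, which is the loss in the union bound. However, it turns out that the $t^{\text{th}}$ bit need only be charged with weight $(1+t/d)^{-1/2}$, and the total charge is then at most $3d$.

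\begin{remark}
By the Sauer--Shelah lemma, the hypothesis holds for every class of VC dimension at most $d$. Jensen's inequality and the best choice of $\lambda$ then give $\E_\mu\max_{y\in F}\ip{\xi}{y}\le\sqrt{15\,dn}$. For Theorem~\ref{ThmMain}, we only need halfspaces, which we count directly.
\end{remark}

\section{Discussion and future work}
\label{sec:dis}

We have derived the W-GAN error bound from a count of halfspace labelings and one entropy calculation. The triangle inequality, symmetrization, and an induction over layers remain from the original proof, each taking a few lines. The theorems on covering numbers, entropy integrals, and concentration are no longer needed.

We did not optimize constants, and it would be interesting to know the best ones in Lemma~\ref{LemMax}. It is also natural to ask whether the same argument gives relative deviation bounds, such as those treated by \citet{CsiMus}.

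\appendix

\section{Proofs of the general bounds}
\label{AppProofs}

We prove the maximal inequality, transfer it to networks, and then deduce the error bounds.

\subsection{Proof of Lemma~\ref{LemMax}}
\label{AppMax}

Let $Y=Y(\xi)$ maximize $\ip{\xi}{y}$ over $y\in F$, with ties broken by a fixed rule. Let $Q$ be the distribution with density $q=e^{\lambda\ip{\xi}{Y}}/Z_\lambda(F)$ with respect to $\mu$. In this proof, entropies and unmarked expectations refer to $\xi\sim Q$. Setting $K=\E\log q$, we have
\begin{equation}
\label{EqnTilt}
\log Z_\lambda(F)=\lambda\E\ip{\xi}{Y}-K.
\end{equation}
Renumber the coordinates greedily, so that
\[
h_t:=H(Y_t\mid Y_{<t})\ge H(Y_i\mid Y_{<t})\qquad\text{for all } i,t\in[n].
\]
This order depends only on the law of $Y$, so it is not random. By the chain rule, $H(Y_{\le t})=h_1+\dots+h_t$. For $0\le t\le n$, define the martingales
\[
M_t=\E[\xi\mid Y_{\le t}],\qquad N_t=\E[Y\mid Y_{\le t}].
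\]

\paragraph{Step 1: The entropies control both martingales.} We claim that
\begin{equation}
\label{EqnTwo}
\tfrac12\E\|M_t\|_2^2\le K+h_1+\dots+h_t\quad(t\ge0),
\qquad
\E\|Y-N_{t-1}\|_2^2\le\tfrac n2h_t\quad(t\ge1).
\end{equation}
For the first bound, let $A=\{Y_{\le t}=y\}$ have positive probability, and let $m=\E[\xi\mid A]$. By Jensen's inequality and $\cosh s\le e^{s^2/2}$,
\[
\|m\|_2^2-\E[\log q\mid A]
=\E\left[\log\frac{e^{\ip{m}{\xi}}}{q}\,\middle|\,A\right]
\le\log\frac{\E_\mu e^{\ip{m}{\xi}}}{Q(A)}
\le\frac{\|m\|_2^2}{2}+\log\frac1{Q(A)}.
\]
Averaging over $A$ with weights $Q(A)$ proves the first bound. For the second, a bit with mean $r$ has variance $r(1-r)$ and entropy at least $2r(1-r)$, because $-\log s\ge1-s$. Hence coordinate $i$ contributes at most $\frac12H(Y_i\mid Y_{<t})\le\frac12h_t$.

\paragraph{Step 2: The weighted entropy is at most $3d$.} Put $\gamma_t=(1+t/d)^{-1/2}$. Let $U$ be an independent uniform variable on $(0,1)$, and let $T$ be the largest $t\in\{0,\dots,n\}$ with $\gamma_t\ge U$. Then $\mprob(T\ge t)=\gamma_t$ for $0\le t\le n$, and $1+T/d\le U^{-2}$. The hypothesis on $F$ gives $H(Y_{\le t})\le d+d\log(1+t/d)$, so
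\begin{equation}
\label{EqnBudget}
\sum_{t=1}^n\gamma_th_t=\E_T[h_1+\dots+h_T]\le d+2d\,\E_U\log\frac1U=3d.
\end{equation}

\paragraph{Step 3: Orthogonality.} Write $\Delta M_t=M_t-M_{t-1}$ and $\Delta N_t=N_t-N_{t-1}$, where $M_{-1}=N_{-1}=0$. Increments at different times are orthogonal in $L^2(Q)$, and $N_n=Y$. Thus $\E\ip{\xi}{Y}=\E\ip{M_n}{N_n}$, and
\begin{equation}
\label{EqnSplit}
\lambda\E\ip{\xi}{Y}=\lambda\sum_{t=0}^n\E\ip{\Delta M_t}{\Delta N_t}
\le\frac12\sum_{t=0}^n\gamma_t\E\|\Delta M_t\|_2^2+\frac{\lambda^2}2\sum_{t=0}^n\gamma_t^{-1}\E\|\Delta N_t\|_2^2 .
\end{equation}
Since $\gamma_t=\mprob(T\ge t)$, the first term on the right equals $\frac12\E_T\E\|M_T\|_2^2$. By~\eqref{EqnTwo} and~\eqref{EqnBudget}, this is at most $K+3d$.

For the second term, we sum by parts, using $\sum_{s\ge t}\E\|\Delta N_s\|_2^2=\E\|Y-N_{t-1}\|_2^2$. Since $\gamma_t^{-2}-\gamma_{t-1}^{-2}=1/d$, we have $\gamma_t^{-1}-\gamma_{t-1}^{-1}\le\gamma_t/d$. Hence, by~\eqref{EqnTwo} and~\eqref{EqnBudget} again,
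\begin{align*}
\sum_{t=0}^n\gamma_t^{-1}\E\|\Delta N_t\|_2^2
&=\E\|Y\|_2^2+\sum_{t=1}^n\left(\gamma_t^{-1}-\gamma_{t-1}^{-1}\right)\E\|Y-N_{t-1}\|_2^2\\
&\le n+\frac n{2d}\sum_{t=1}^n\gamma_th_t\le\frac{5n}2 .
\end{align*}
So the right-hand side of~\eqref{EqnSplit} is at most $K+3d+\frac54\lambda^2n$, and $K$ cancels in~\eqref{EqnTilt}. \qed

\subsection{From halfspaces to networks}
\label{AppNet}

\begin{lemma}
\label{LemNet}
For any $x_1,\dots,x_n\in\real^p$ and $\lambda>0$,
\[
Z_\lambda\big(\{(f(x_i))_{i\in[n]}:f\in\D(B,L)\}\big)\le2^{L-1}\exp\left(3(p+1)+\tfrac54\lambda^2n\right).
\]
\end{lemma}

\begin{proof}
\emph{Halfspaces.} Let $F$ be the set of all vectors $(\mathbf 1\{w^Tx_i+b>0\})_{i\in[n]}$ with $(w,b)\in\real^d$, where $d=p+1$. Lowering $b$ slightly keeps this vector unchanged and moves $(w,b)$ off all the hyperplanes $\{(w,b):w^Tx_i+b=0\}$. So $F$ has at most $R(t,d)$ patterns on any $t$ coordinates, where $R(t,d)$ is the largest number of regions cut out by $t$ hyperplanes in $\real^d$. A new hyperplane adds one region for each piece into which the others cut it. Therefore $R(t,d)\le R(t-1,d)+R(t-1,d-1)$, with $R(0,d)=R(t,0)=1$, and
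\[
R(t,d)\le\binom{t+d}{d}\le e^d(1+t/d)^d .
\]
Lemma~\ref{LemMax} thus applies to $F$.

\emph{Sigmoids.} If $\tau$ has distribution function $\sigma$, then $\sigma(w^Tx+b)=\E_\tau\mathbf 1\{w^Tx+b-\tau>0\}$. Hence the vectors produced by the first layer lie in $\conv F$. Taking a convex hull does not change $Z_\lambda$.

\emph{Linear combinations.} Each of the remaining $L-1$ layers first maps the current set $V$ into $\conv(V\cup-V)$, and
\[
Z_\lambda(\conv(V\cup-V))\le Z_\lambda(V)+Z_\lambda(-V)=2Z_\lambda(V).
\]

\emph{ReLUs.} It remains to see that applying the ReLU does not increase $Z_\lambda$. We may apply it to one coordinate $i$ at a time. Fix the other signs, and put $c(v)=\exp(\lambda\sum_{j\ne i}\xi_jv_j)$. Summing over the two values of $\xi_i$, it suffices to show that for all $u,v\in V$,
\[
c(u)e^{\lambda u_i^+}+c(v)e^{-\lambda v_i^+}\le\sup_{z\in V}c(z)e^{\lambda z_i}+\sup_{z\in V}c(z)e^{-\lambda z_i}.
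\]
If $u_i\ge0$, this holds term by term. If $u_i<0$, the left side is at most $2\sup_Vc$, and the right side is at least $2\sup_Vc$ because $e^s+e^{-s}\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmMain}}
\label{AppMain}

The class $\D$ is closed under $f\mapsto-f$ if $L\ge2$, and under $f\mapsto1-f$ if $L=1$. Hence $\rho$ is a pseudometric, and the left-hand side of~\eqref{EqnMain} equals $\rho(P_{\thetastar},P_{\thetahat})$. Since $|\sigma'|\le\frac14$, first-layer functions are $\frac B4$-Lipschitz, and the later layers preserve this property. Applying it to couplings of $P$ and $P_{\thetastar}$ gives $\rho(P,P_{\thetastar})\le\frac B4\epsilon$. By the minimality of $\thetahat$,
\begin{equation}
\label{EqnTriangle}
\rho(P_{\thetastar},P_{\thetahat})\le\rho(P_n,P_{\thetastar})+\rho(P_n,P_{\thetahat})\le2\rho(P_n,P_{\thetastar})\le2\rho(P_n,P)+\frac B2\epsilon .
\end{equation}

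Let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $\xi\sim\mu$ be independent of both. The suprema below are measurable, since the networks are bounded and continuous in their parameters, which may therefore be taken rational. For $\lambda>0$,
\begin{align*}
\E e^{\lambda n\rho(P_n,P)}
&\le\E\sup_{f\in\D}\exp\Big(\lambda\sum_i\xi_i\big(f(X_i)-f(X_i')\big)\Big)\\
&\le\E\sup_{f\in\D}\exp\Big(2\lambda\sum_i\xi_if(X_i)\Big)
\le\exp\left(3p+L+2+5\lambda^2n\right).
\end{align*}
The first step uses Jensen's inequality and the symmetry between $X_i$ and $X_i'$. The second uses $e^{a+b}\le\frac12(e^{2a}+e^{2b})$ and the symmetry of $\xi$. The third is Lemma~\ref{LemNet} with parameter $2\lambda$, applied conditionally on the sample. For $r>0$, Markov's inequality with $\lambda=r/10$ now gives
\[
\mprob\big(\rho(P_n,P)>r\big)\le\exp\left(3p+L+2-\frac{nr^2}{20}\right).
\]
Choose $r$ so that the right-hand side equals $\delta$. Since $2\sqrt{20}<9$, inequality~\eqref{EqnTriangle} yields~\eqref{EqnMain}. \qed

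\subsection{Proof of Corollary~\ref{CorSparse}}
\label{AppSparse}

For $I\subseteq[p]$ with $|I|=k$, let $F_I$ be the set of halfspace labelings with $w$ supported in $I$. As in the proof of Lemma~\ref{LemNet}, each $F_I$ satisfies the hypothesis of Lemma~\ref{LemMax} with $d=k+1$, and the first-layer vectors lie in the convex hull of $F=\bigcup_IF_I$. Moreover,
\[
Z_\lambda(F)\le\sum_IZ_\lambda(F_I)\le\binom pk\exp\left(3(k+1)+\tfrac54\lambda^2n\right).
\]
The remaining steps of Appendices~\ref{AppNet} and~\ref{AppMain} apply unchanged. \qed

\end{document}
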